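# Pareto Efficient Designs for Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn a group's preferences is to pool its members' pairwise comparisons and fit one random utility model. If all pairs are compared equally often, this procedure is known to respect unanimous preferences. We determine exactly which schedules of comparisons have this property. For every differentiable, strictly log-concave model, the maximum likelihood estimator (MLE) respects unanimity if and only if the comparison frequencies have product form or the comparison graph is a star. Allowing arbitrary rules helps only a little. Some rule respects unanimity if and only if some alternative is compared with all others. Without such an alternative, every rule fails to follow some preference that all agents hold at odds arbitrarily close to two to one, and this constant is best possible. Finally, every rule that respects unanimity and is separable agrees, up to ties, with a weighted Borda count. On product designs, this singles out the Bradley–Terry model.

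## 1 Introduction

In 1929, Zermelo [16] proposed ranking chess players by maximum likelihood. He had in mind tournaments in which not everyone has played everyone, where counting wins rewards an easy schedule. Fitting a model corrects for this. If the model is right and the data are plentiful, every connected schedule leads to the same ranking.

The same method is now used to aggregate preferences, by pooling comparisons from many people. Noothigattu, Peters, and Procaccia [9] studied this practice axiomatically. Their first axiom is Pareto efficiency: if every agent prefers $a$ to $b$, the learned ranking should too. They prove that the MLE respects a dominance condition on win counts, and observe that unanimous agents generate data satisfying this condition. That observation tacitly assumes that $a$ and $b$ meet each opponent equally often.

We drop this assumption. A *design* specifies how often each pair is compared. A mixture of random utility models is usually not a model of the same form, so the design continues to affect the outcome even with unlimited data. This leads to our question:

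> *For which designs does the MLE on pooled comparisons respect unanimous preferences, and for which designs can any rule do so?*

### 1.1 Why Should We Care About the Design?

The builder of a system chooses which questions to ask, and also whether to pool the answers. Freedman et al. [2] pool them, whereas Lee et al. [7] fit a model to each participant and let the models vote. Noothigattu et al. [9] suggest that their results may support pooling. Whether that support extends to a given application depends on its design.

Earlier work gives partial answers for the Bradley–Terry model. If the two members of each pair are sampled independently, its MLE ranks alternatives by a weighted Borda count [13, 11, 5], which is Pareto efficient. Gölz et al. [5] construct correlated sampling schemes under which the resulting loss of utilitarian welfare is unbounded. It is also known that pooled comparisons do not identify average utilities [13, 5]. These negative results concern the weighing of conflicting interests, and they do not say which designs protect preferences on which nobody disagrees.

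Ge et al. [3] and Hollender and Kraiczy [6] study failures of Pareto efficiency that arise when utilities are restricted to a parametric class. In our setting utilities are unrestricted, and the failures come from the design.

### 1.2 Our Results

Write $n_{xy}$ for the frequency with which $x$ and $y$ are compared, and call an alternative a *benchmark* if it is compared with every other alternative. We prove three characterizations.

- *The MLE:* It is Pareto efficient if and only if $n_{xy}=w_xw_y$ for some weights $w$, or the comparison graph is a star. On every other design, two agents with the same ranking can see their common favorite lose (Section 3).
- *Arbitrary rules:* A Pareto efficient rule exists if and only if there is a benchmark (Section 4).
- *Separable rules:* A Pareto efficient and separable rule agrees, up to ties, with a weighted count of wins against benchmarks (Section 5).

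The second is our main result, and it does not depend on preferences being faint. Without a benchmark, no rule protects all unanimous preferences above any fixed odds below $2:1$. This holds even if each alternative misses only one opponent, and in that case $2:1$ is exactly the threshold. On sparse designs, no strength of unanimous preference can be protected.

The "if" directions are easy, and in the first result the cases of uniform designs and of Bradley–Terry follow from the work cited above. To our knowledge, the converses are new.

## 2 Model

Let $\mathcal X$ be a set of $m\ge3$ alternatives. A *link* is a continuous, strictly increasing function $F:\mathbb R\to(0,1)$ with $F(t)+F(-t)=1$ and $\lim_{t\to\infty}F(t)=1$. As in [9], an agent $i$ has utilities $\beta^i\in\mathbb R^{\mathcal X}$ and a link $F_i$, and chooses $x$ over $y$ with probability $F_i(\beta^i_x-\beta^i_y)$.

A *population* consists of finitely many agents, with positive shares $\mu_i$ that sum to 1. It is an *$F$-population* if every agent has link $F$. Its *win matrix* is
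$$p_{xy}=\sum_i\mu_iF_i(\beta^i_x-\beta^i_y).$$
Win matrices lie in the affine space defined by $p_{xy}+p_{yx}=1$. Interiors and closures refer to this space.

A *design* is a family of numbers $n_{xy}=n_{yx}\ge0$, one for each pair of distinct alternatives. We say that $x$ and $y$ are *compared* if $n_{xy}>0$. The compared pairs form the *comparison graph* $\mathcal G$, which we assume is connected. All agents face the same design, and we work with the large-sample pooled dataset
$$\#\{x\succ y\}=n_{xy}\,p_{xy}.$$
An entry $p_{xy}$ is *observed* if $x$ and $y$ are compared or $x=y$. A *rule* for the design maps each pooled dataset to a ranking, with ties allowed. "Above" always means strictly above.

**Definition 2.1** (Pareto efficiency). *Let $\frac12\le\theta<1$. A population is $\theta$-unanimous for $a$ over $b$ if $F_i(\beta_a^i-\beta_b^i)>\theta$ for every agent $i$. A rule is $\theta$-Pareto efficient if, for all $a$ and $b$, it ranks $a$ above $b$ on the dataset of every such population.*

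We omit $\theta$ when $\theta=\frac12$. In that case the premise says that $\beta_a^i>\beta^i_b$ for all $i$, and we obtain the multi-agent requirement stated in [9, Section 3]. Raising $\theta$ weakens the axiom.

### 2.1 Win Matrices of Populations

We need conditions that every win matrix satisfies, as well as a supply of win matrices. The lemmas of Section 2 are proved in Appendix A.

**Lemma 2.2.** *Every win matrix satisfies $p_{xy}+p_{yz}+p_{zx}\le2$. If the population is unanimous for $a$ over $b$, then $p_{ax}>p_{bx}$ for all $x\in\mathcal X$.*

Each strict ranking has a matrix in which $p_{xy}=1$ whenever $x$ is above $y$. The *ranking polytope* is the convex hull of these matrices. For three alternatives, it consists of the matrices with entries in $[0,1]$ and $1\le p_{xy}+p_{yz}+p_{zx}\le2$.

**Lemma 2.3.** *Fix a link $F$, distinct alternatives $a,b$, and $\theta\in[\frac12,1)$. Let $\mathcal U$ be the set of win matrices of $F$-populations that are $\theta$-unanimous for $a$ over $b$.*

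*(i) The all-$\frac12$ matrix is an interior point of the ranking polytope. Every interior point is the win matrix of an $F$-population.*

*(ii) Suppose that $p_{ax}=p_{bx}$ for all $x\notin\{a,b\}$, that $\theta\le p_{ab}\le1$, and that the restriction of $p$ to $\mathcal X\setminus\{b\}$ lies in the ranking polytope. Then $p$ lies in the closure of $\mathcal U$.*

*(iii) Suppose in addition that $\theta<p_{ab}<1$ and that the restriction is an interior point. Then $\mathcal U$ contains every $p'$ sufficiently close to $p$ that satisfies $p'_{ax}>p'_{bx}$ for all $x\notin\{a,b\}$.*

### 2.2 The MLE

Call a link *regular* if it is differentiable and strictly log-concave. The logistic link of Bradley–Terry and the Gaussian link of Thurstone–Mosteller are regular. The MLE for a regular link $F$ ranks alternatives by the maximizer $\hat\beta$ of
$$\mathcal L(\beta)=\sum_{x\ne y}n_{xy}\,p_{xy}\log F(\beta_x-\beta_y).$$
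If all entries of $p$ lie in $(0,1)$, the maximizer exists and is unique up to a shift [9, Lemmas 2.1 and 2.4]. The proofs of those lemmas do not use integrality of the counts.

For regular $F$, the function $g=F'/F$ is continuous, positive, and strictly decreasing. The function $\omega=F'/(F(1-F))$ is continuous, positive, and even. Define
$$h(\pi,t)=\pi g(t)-(1-\pi)g(-t)=\omega(t)\,(\pi-F(t)).$$
Then $h$ is strictly increasing in $\pi\in[0,1]$ and strictly decreasing in $t$. Since $\partial\mathcal L/\partial\beta_x=\sum_y n_{xy}h(p_{xy},\beta_x-\beta_y)$, the MLE is characterized by
$$\sum_{y\ne x}n_{xy}\,h(p_{xy},\hat\beta_x-\hat\beta_y)=0\qquad\text{for all }x.\tag{1}$$

For $\gamma\in\mathbb R^{\mathcal X}$, write $p^\gamma_{xy}=F(\gamma_x-\gamma_y)$. The MLE for $p^\gamma$ is $\gamma$. The next lemma describes the MLE nearby.

**Lemma 2.4.** *The MLE depends continuously on $p$. Moreover, let $d$ be an antisymmetric matrix and put $c_{xy}=n_{xy}\,\omega(\gamma_x-\gamma_y)$. As $\eta\to0$, the MLE for $p^\gamma+\eta d$ is $\gamma+\eta v+o(\eta)$, where $v$ is the solution, unique up to a shift, of*
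$$\sum_{y\ne x}c_{xy}F'(\gamma_x-\gamma_y)(v_x-v_y)=\sum_{y\ne x}c_{xy}d_{xy}\qquad\text{for all }x.\tag{2}$$

## 3 Pareto Efficiency of the MLE

We begin with an example in which the agents disagree about very little.

**Example 3.1.** The compared pairs are $\{a,c\}$, $\{c,d\}$, and $\{b,d\}$. Two Bradley–Terry agents have equal shares. Their strengths $e^{\beta_x}$ for $x=a,b,c,d$ are
$$(297,\,199,\,3,\,1)\qquad\text{and}\qquad(297,\,199,\,99,\,1).$$
Both rank the alternatives in the order $a,b,c,d$. Pooling gives $p_{ac}=p_{cd}=0.87$ and $p_{bd}=0.995$. Since $\mathcal G$ is a tree, the MLE fits these rates exactly, and its strengths are approximately $(44.8,\,199,\,6.7,\,1)$. The common favorite $a$ loses to $b$ by a factor of more than four.

Two kinds of design rule out such examples.

**Definition 3.2.** *A design is a product design if there are positive weights $(w_x)_{x\in\mathcal X}$ with $n_{xy}=w_xw_y$ for all $x\ne y$. It is a star design if one alternative belongs to every compared pair.*

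A product design results from drawing the two members of each pair independently from one distribution. With three alternatives, every design is of one of these two kinds. With four or more, almost no design is.

**Theorem 3.3.** *Let $F$ be regular. The MLE is Pareto efficient if and only if the design is a product design or a star design. On every other design, there is an $F$-population of two agents with the same strict ranking for which the MLE puts their second choice above their first.*

The proof is in Appendix B. For necessity, we consider agents who are indifferent between $a$ and $b$. By continuity, a Pareto efficient MLE must tie $a$ and $b$. Mixing two agents creates small cyclic discrepancies in the data that the model cannot fit. These affect $a$ and $b$ equally only if the design satisfies equations of the form $n_{ax}n_{by}=n_{ay}n_{bx}$, and those equations force a product or a star.

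One might hope that a nearly uniform design at least protects strong preferences. The tolerance turns out to shrink with the number of alternatives.

**Theorem 3.4.** *Let $m\ge8$ be even. There is a design with $|n_{xy}-1|\le4/(m-2)$ for all pairs on which the MLE fails $\theta$-Pareto efficiency for every regular $F$ and every $\theta<1$.*

*For Bradley–Terry, the order $1/m$ is tight: if $|n_{xy}-1|\le\epsilon<1$ for all pairs, then the MLE is $\theta$-Pareto efficient whenever $\theta\ge\frac12+(m-2)\epsilon/(1-\epsilon)$.*

We prove this in Appendix C.

## 4 Pareto Efficiency of Arbitrary Rules

Some of these failures can be repaired. If all pairs are compared, we can reweight the data to a product design before fitting. A weaker condition also suffices.

**Definition 4.1.** *A benchmark is an alternative that is compared with every other alternative.*

If $r$ is a benchmark, then ranking each $x$ by $p_{xr}$ is Pareto efficient, by Lemma 2.2.

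It may seem that less is needed. Suppose that every two alternatives are compared or have a common opponent. Then, whenever a population is unanimous about a pair, the data reveal the direction of its preference. However, the data do not reveal *which* pairs are unanimous, and the candidates can form a cycle.

**Example 4.2.** The compared pairs form the cycle $a,b,c,d$, and each alternative beats the next at rate $2/3$. Here is one explanation of these data, in the limit of large utility gaps. There are three agents, all of whom prefer $a$ to $b$ at odds $2:1$. They treat $\{a,b\}$ as a block and are otherwise deterministic, with rankings
$$(\{a,b\},c,d),\qquad(c,d,\{a,b\}),\qquad(d,\{a,b\},c).$$
This explanation requires $a$ to be above $b$. But the data are invariant under rotation. Rotated explanations require $b$ above $c$, $c$ above $d$, and $d$ above $a$.

Our main theorem says that such a cycle exists on every design without a benchmark, with finite utilities and exactly equal datasets.

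**Theorem 4.3.** *A design admits a Pareto efficient rule if and only if it has a benchmark. If it has none, then for every link $F$ and every $\theta<2/3$, no rule is $\theta$-Pareto efficient, even on $F$-populations.*

The proof, in Appendix D, first reduces to the case where the missing pairs form a perfect matching. We then place the alternatives on a circle with the missing pairs antipodal. We construct data in which each alternative's win rate rises as we move around the circle away from it, until we reach its antipode. Somewhere on the circle the rate has to fall, and it falls at the one pair that is never observed. Each alternative therefore appears to dominate its successor.

The constant $2/3$ cannot be improved, however many alternatives there are.

**Theorem 4.4.** *If the uncompared pairs form a perfect matching, then there is a $2/3$-Pareto efficient rule.*

When more pairs are missing, even this guarantee can be lost.

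**Theorem 4.5.** *Suppose there are distinct alternatives $x_0,\dots,x_{k-1}$, with $k\ge2$, such that no $x_i$ is compared with $x_{i+1\bmod k}$ and no other alternative is compared with all of them. Then for every link $F$ and every $\theta<1$, no rule is $\theta$-Pareto efficient, even on $F$-populations.*

These theorems are proved in Appendices E and F. The hypothesis of Theorem 4.5 holds with $k=2$ if $\mathcal G$ has diameter at least three. It holds with $k=m$ if the uncompared pairs contain a Hamiltonian cycle. By Dirac's theorem [1], they do whenever each alternative has at most $m/2-1$ opponents. By Pósa's theorem [10], they also do, with probability tending to 1 as $m$ grows, if each pair is omitted independently with a fixed positive probability.

The impossibility does not depend on working in the large-sample limit. If each comparison is answered by an independently drawn agent, the populations in our proofs induce the same distribution over finite datasets. At every sample size, any randomized rule then fails on one of them with probability at least $1/m$.

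## 5 Separability

We now ask which rules are available when benchmarks exist. Noothigattu et al. [9] show that the MLE violates separability, using two datasets with different designs. We impose their axiom within a single design, where merging datasets amounts to mixing populations.

**Definition 5.1** (Separability). *A rule is separable if, whenever it ranks $a$ above $b$ for each of two populations, it also does so for every mixture of them.*

Given a probability vector $w$ supported on the benchmarks, define the *benchmark score* of $a$ as
$$s^w_a=\sum_xw_x\,p_{ax}.$$
This weighted Borda count ignores every comparison between two non-benchmarks.

**Theorem 5.2.** *Ranking by a benchmark score is Pareto efficient and separable. Conversely, for every Pareto efficient and separable rule there is a benchmark score $s^w$ such that $s^w_a\ge s^w_b$ whenever the rule ranks $a$ above $b$.*

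In particular, a Pareto efficient and separable rule that never outputs ties is a benchmark score with tie-breaking. If there is a single benchmark $r$, such a rule must follow the win rates against $r$, however many other pairs were compared.

Deriving linear scores from separability is a classical idea, found in Smith [14], Young [15], and Gilboa and Schmeidler [4]. Young's characterization of the Borda count assumes neutrality. Theorem 5.2 assumes neither neutrality nor continuity, and it applies to incomplete designs. Its proof, in Appendix G, is our only use of the agents' freedom to have different links.

Combining the theorem with Section 3 identifies the models that satisfy both axioms (Appendix H).

**Corollary 5.3.** *Let $F$ be regular. The MLE is Pareto efficient and separable if and only if the design is a star design, or it is a product design and $F(t)=1/(1+e^{-ct})$ for some $c>0$.*

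## 6 Discussion

Designs fall into three classes. On product and star designs, the MLE respects unanimity. On other designs with a benchmark, no regular MLE does, but a benchmark score does. On all remaining designs, no rule based on pooled comparisons does.

This bears on the choice between pooling and fitting individual models. If agents follow the fitted link, enough data on any connected design recover each agent's utilities, and a Borda vote among the fitted models is Pareto efficient. Pooling keeps this guarantee only if the design was chosen to support it. A benchmark is a cheap way to do so, since it requires at most $m-1$ additional pairs.

Our results are worst-case statements and do not say how often violations occur in real populations. We have also not determined the best achievable $\theta$ for every graph. It equals $1/2$ when there is a benchmark and is at least $2/3$ otherwise, and Theorems 4.4 and 4.5 settle only the two ends of the latter range.

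## A Appendix for Section 2

We use the following standard fact [12, Theorem 6.3].

**Fact A.1.** *In finite dimensions, an open set contained in the closure of a convex set is contained in the convex set itself.*

### A.1 Proof of Lemma 2.2

Both claims are preserved by averaging, so consider a single agent. Rotate the names $x,y,z$ so that $\beta_y\ge\beta_z$. Then $p_{xy}\le p_{xz}=1-p_{zx}$. Together with $p_{yz}\le1$, this gives the first claim. The second holds because the agent's link is strictly increasing. □

### A.2 Proof of Lemma 2.3

(i) The first statement is the observation behind McGarvey's theorem [8]. Swapping two adjacent alternatives in a ranking changes the entries of only that pair, so the polytope has full dimension. Reversing rankings shows that it is symmetric about the all-$\frac12$ matrix, which is therefore an interior point.

The matrix of a ranking is the limit, as $M\to\infty$, of the win matrix of an agent whose utilities follow the ranking in steps of $M$. So the polytope lies in the closure of the convex set of win matrices of $F$-populations. Now apply Fact A.1.

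(ii) By taking limits, we may assume that $\theta<p_{ab}<1$. Write the restriction of $p$ as a mixture of rankings of $\mathcal X\setminus\{b\}$. Replace each ranking by an agent whose utilities follow it in steps of $M$, and give that agent $\beta_b=\beta_a-F^{-1}(p_{ab})$. The resulting win matrix lies in $\mathcal U$ and tends to $p$ as $M\to\infty$.

(iii) For each $x\notin\{a,b\}$, let $R^x$ be the matrix of a ranking in which $a,x,b$ appear consecutively in this order. It lies in the closure $\overline{\mathcal U}$, again by taking large steps. Put $\delta_x=p'_{ax}-p'_{bx}>0$ and $\delta=\sum_x\delta_x$, and define
$$p''=\frac{p'-\sum_x\delta_xR^x}{1-\delta}.$$
Then $p''_{ax}=p''_{bx}$ for all $x\notin\{a,b\}$. As $p'\to p$, we have $\delta\to0$ and $p''\to p$. So for $p'$ in a small open ball around $p$, part (ii) gives $p''\in\overline{\mathcal U}$, and convexity gives $p'\in\overline{\mathcal U}$. The matrices $p'$ under consideration form an open set, so they lie in $\mathcal U$ by Fact A.1. □

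### A.3 Proof of Lemma 2.4

Fix the utility of one alternative to remove the shift. Let $\hat\beta$ be the MLE for $p$, and take any sphere centered at $\hat\beta$. The maximum of $\mathcal L$ on the sphere is strictly below $\mathcal L(\hat\beta)$, and this remains true when $p$ is perturbed slightly. By concavity, the perturbed MLE lies inside the sphere. This proves continuity.

Now write the MLE for $p^\gamma+\eta d$ as $\beta^\eta=\gamma+\eta v^\eta$. Let $\kappa^\eta_{xy}$ be the average of $F'$ between $\gamma_x-\gamma_y$ and $\beta^\eta_x-\beta^\eta_y$. Dividing (1) by $\eta$ gives
$$\sum_{y\ne x}n_{xy}\,\omega(\beta^\eta_x-\beta^\eta_y)\left(d_{xy}-\kappa^\eta_{xy}(v^\eta_x-v^\eta_y)\right)=0.$$
Since $\beta^\eta\to\gamma$, the coefficients of this linear system converge to those of (2). The matrix of (2) is the Laplacian of a connected graph with positive edge weights, so it is invertible once one coordinate is fixed. Hence $v^\eta\to v$. □

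## B Proof of Theorem 3.3

**Sufficiency.** Let the population be unanimous for $a$ over $b$. On a star with center $r$, Equation (1) gives $\hat\beta_x-\hat\beta_r=F^{-1}(p_{xr})$. So $\hat\beta_a>\hat\beta_b$ by Lemma 2.2.

On a product design, divide the equations for $a$ and $b$ by $w_a$ and $w_b$. Since $h(\frac12,0)=0$, we obtain
$$\sum_{x\in\mathcal X}w_x\,h(p_{ax},\hat\beta_a-\hat\beta_x)=0=\sum_{x\in\mathcal X}w_x\,h(p_{bx},\hat\beta_b-\hat\beta_x).$$
If $\hat\beta_a\le\hat\beta_b$, then each term on the left strictly exceeds the corresponding term on the right, by Lemma 2.2 and the monotonicity of $h$. This is impossible.

**Necessity.** Suppose that the design is neither a product nor a star.

**Claim B.1.** *There are distinct $a,b,x,y$ with $n_{xy}>0$ and $n_{ax}n_{by}\ne n_{ay}n_{bx}$.*

*Proof.* Suppose not. If $a,x,y,b$ is a path in $\mathcal G$, then $n_{ay}n_{bx}=n_{ax}n_{by}>0$. Thus $x,a,y,b$ is also a path, and the same argument gives $n_{ab}>0$. So every path on four vertices spans a clique.

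A connected graph with no path on four vertices is a star or a triangle. If $\mathcal G$ has such a path, let $Q$ be a maximal clique containing it. Suppose $z\notin Q$ has a neighbor in $Q$. Then every vertex of $Q$ lies on a four-vertex path starting at $z$, so $z$ is adjacent to all of $Q$, contradicting maximality. By connectivity, $Q=\mathcal X$. Since $\mathcal G$ is not a star, it is complete in either case.

Hence $n_{ax}n_{by}=n_{ay}n_{bx}$ for all distinct $a,b,x,y$. It follows that $w_x=\sqrt{n_{xy}n_{xz}/n_{yz}}$ does not depend on the choice of distinct $y,z\ne x$. Using the same $z$ to evaluate $w_x$ and $w_y$ gives $w_xw_y=n_{xy}$, a contradiction. □

Fix $a,b,x,y$ as in the claim. List $\mathcal X\setminus\{a,b\}$ as $z_1,\dots,z_{m-2}$, and let
$$\Gamma=\{\gamma:\gamma_a=\gamma_b>\gamma_{z_1}>\dots>\gamma_{z_{m-2}}\}.$$
Fix $\gamma\in\Gamma$. Let $\mathcal C$ be the space of antisymmetric matrices $d$ with $d_{az}=d_{bz}$ for all $z\in\mathcal X$. For $d\in\mathcal C$, let $\Lambda(d)=v_a-v_b$, where $v$ solves (2). The map $\Lambda$ is linear.

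**Claim B.2.** *The map $\Lambda$ is not identically zero.*

*Proof.* By Claim B.1, each of $x$ and $y$ is compared with $a$ or $b$. So we can define $d\in\mathcal C$ by
$$d_{ax}=d_{bx}=\frac1{c_{ax}+c_{bx}},\qquad d_{xy}=\frac1{c_{xy}},\qquad d_{ya}=d_{yb}=\frac1{c_{ay}+c_{by}},$$
with zero on all other pairs. The right side of (2) then vanishes except at $a$ and $b$, where it equals $\rho$ and $-\rho$. Since $\gamma_a=\gamma_b$, the factors $\omega$ cancel, and
$$\rho=\frac{n_{ax}}{n_{ax}+n_{bx}}-\frac{n_{ay}}{n_{ay}+n_{by}}\ne0.$$
So $v$ is not constant. If $L$ denotes the Laplacian in (2), then $\rho\,(v_a-v_b)=v^\top Lv>0$. □

**Claim B.3.** *The matrices $p^{\gamma'}-p^\gamma$ with $\gamma'\in\Gamma$ span $\mathcal C$.*

*Proof.* Put $z_0=a$. The entries $(z_i,z_j)$ with $0\le i<j\le m-2$ are coordinates on $\mathcal C$. If the claim fails, there is a nonzero $\lambda$ such that $\sum_{i<j}\lambda_{ij}F(\gamma'_{z_i}-\gamma'_{z_j})$ is constant on $\Gamma$.

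Given $\xi\in\{0,1\}^{m-2}$, let the gap $\gamma'_{z_{l-1}}-\gamma'_{z_l}$ tend to $0$ if $\xi_l=1$ and to $\infty$ if $\xi_l=0$. Then $F(\gamma'_{z_i}-\gamma'_{z_j})\to1-\frac12\xi_{i+1}\cdots\xi_j$. So $\sum_{i<j}\lambda_{ij}\,\xi_{i+1}\cdots\xi_j$ is constant on $\{0,1\}^{m-2}$. Distinct multilinear monomials, including the constant one, are linearly independent on this set. Hence $\lambda=0$, a contradiction. □

By the last two claims, some $\gamma'\in\Gamma$ has $\Lambda(p^{\gamma'}-p^\gamma)\ne0$. Take two agents with utilities $\gamma$ and $\gamma'$ and shares $1-\eta$ and $\eta$. By Lemma 2.4, for small $\eta>0$ their MLE has $\hat\beta_a\ne\hat\beta_b$. Exchanging the names $a$ and $b$ if necessary, assume that $\hat\beta_b>\hat\beta_a$.

Now raise both agents' utility for $a$ slightly. Both then have the strict ranking $a,b,z_1,\dots,z_{m-2}$, and by continuity the MLE still puts $b$ above $a$. □

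## C Proof of Theorem 3.4

Write $m=2k+2$ and $\epsilon=2/k$. Split $\mathcal X\setminus\{a,b\}$ into sets $S$ and $T$ of size $k$. For $x\in S$ and $y\in T$, set
$$n_{bx}=n_{ay}=1+\epsilon,\qquad n_{ax}=n_{by}=1-\epsilon,$$
and give all other pairs frequency 1. Given $\theta$, choose $\pi\in(\theta,1)$ and set
$$p_{ab}=\pi,\qquad p_{ax}=p_{bx}=p_{ya}=p_{yb}=\tfrac58,\qquad p_{xy}=\tfrac12+\tfrac1{4k},$$
with entries $\frac12$ inside $S$ and inside $T$.

We have $1\le p_{ax}+p_{xy}+p_{ya}\le2$. So these three rates arise from a mixture of rankings of the blocks $\{a\},S,T$. Ordering each block uniformly at random shows that Lemma 2.3(ii) applies to $p$.

Consider the gradient of $\mathcal L$ at $\beta=0$, divided by $\omega(0)$. Its entry at $x\in S$ is $-\frac28+\frac k{4k}=0$, and its entries on $T$ vanish in the same way. Its entry at $a$ is $\pi-\frac12-\frac{k\epsilon}4=\pi-1$, and its entry at $b$ is $1-\pi$. By concavity,
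$$0<\mathcal L(\hat\beta)-\mathcal L(0)\le\omega(0)(1-\pi)(\hat\beta_b-\hat\beta_a).$$
So the MLE for $p$ puts $b$ above $a$. By continuity and Lemma 2.3(ii), it also does so for some $F$-population that is $\theta$-unanimous for $a$ over $b$.

For the second statement, Bradley–Terry has $\omega\equiv1$. Suppose that a population is $\theta$-unanimous for $a$ over $b$, but $\hat\beta_a\le\hat\beta_b$. The residuals $r_{xy}=p_{xy}-F(\hat\beta_x-\hat\beta_y)$ satisfy $|r_{xy}|\le1$, $r_{ax}>r_{bx}$, and $r_{ab}>\theta-\frac12$. Subtracting Equation (1) for $b$ from Equation (1) for $a$ gives
$$0=2n_{ab}r_{ab}+\sum_{x\ne a,b}(n_{ax}r_{ax}-n_{bx}r_{bx})>2(1-\epsilon)\left(\theta-\tfrac12\right)-2\epsilon(m-2).$$
This contradicts the assumption on $\theta$. □

## D Proof of Theorem 4.3

Section 4 gave a Pareto efficient rule for designs with a benchmark. Suppose there is no benchmark, and fix $F$ and $\theta<2/3$. It suffices to find a cyclic sequence of alternatives and, for each consecutive pair, an $F$-population that is $\theta$-unanimous for the first over the second, such that all these populations have the same dataset. No ranking puts every member of a cycle above its successor.

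**Step 1: A perfect matching is missing.** Let the alternatives be $0,\dots,2s-1$, with $s\ge2$ and addition modulo $2s$. Suppose that exactly the pairs $\{i,i+s\}$ are uncompared. Put $a=s-1$ and $b=s$. Consider the following rankings of the alternatives other than $b$, listed from best to worst:
$$\begin{aligned}
&0,\ 1,\ \dots,\ s-1,\ \ s+1,\ \dots,\ 2s-1;\\
&s+1,\ \dots,\ 2s-1,\ \ 0,\ 1,\ \dots,\ s-1;\\
&s-1,\ 2s-1,\ \ s-2,\ 2s-2,\ \ \dots,\ \ 1,\ s+1,\ \ 0.
\end{aligned}$$

Let $1\le l\le s-1$, and suppose that neither $i$ nor $i+l$ is $b$. Then exactly two of the rankings put $i$ above $i+l$:

- If both lie in $\{0,\dots,s-1\}$ or both lie in $\{s,\dots,2s-1\}$, then the first two rankings do and the third does not.
- Otherwise, exactly one of the first two does. So does the third, because $i$ has the larger remainder modulo $s$.

In addition, exactly two of the rankings put $a$ above its antipode $2s-1$.

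Choose $\pi\in(\theta,2/3)$. Average the three ranking matrices, and mix the result with the all-$\frac12$ matrix so that the entries $2/3$ become $\pi$. By Lemma 2.3(i), this gives an interior point $\bar p$ of the ranking polytope. Extend $\bar p$ to $b$ by setting $\bar p_{ab}=\pi$ and $\bar p_{bx}=\bar p_{ax}$ for $x\notin\{a,b\}$. Then $\bar p_{xb}=\pi$ for $1\le x\le s-1$, and $\bar p_{bx}=\pi$ for $s+1\le x\le2s-1$. Therefore
$$\bar p_{i,i+l}=\pi\qquad\text{for all }i\text{ and all }1\le l\le s-1.$$

Define an antisymmetric matrix $d$ by $d_{i,i+l}=l$ for all $i$ and $1\le l\le s-1$, and by $d_{i,i+s}=s$ for $0\le i\le s-1$. For every $x\in\{0,\dots,2s-1\}$ we have $d_{ax}=x-a$ and $d_{bx}=x-b$, with subtraction in the integers. So $d_{ax}-d_{bx}=1$.

By Lemma 2.3(iii), for small $\eta>0$ the matrix $p=\bar p+\eta d$ belongs to an $F$-population that is $\theta$-unanimous for $a$ over $b$. Its observed entries are given by $p_{i,i+l}=\pi+\eta l$, which does not depend on $i$. Rotating the population thus yields, for each $i$, a population with the same dataset that is $\theta$-unanimous for $i$ over $i+1$.

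**Step 2: The general case.** The graph of uncompared pairs has no isolated vertex. Take an inclusion-minimal set of its edges that covers all vertices. Each chosen edge has an endpoint lying on no other chosen edge. So the chosen edges partition $\mathcal X$ into stars, each with at least one leaf. Number these stars $0,\dots,s-1$. We have $s\ge2$, since the center of a single spanning star would be isolated in $\mathcal G$.

Let $\phi$ map the center of star $j$ to $j$ and its leaves to $j+s$. Then $\phi$ maps onto $\{0,\dots,2s-1\}$, and it never maps a compared pair to an antipodal pair.

Transfer each population from Step 1 to $\mathcal X$ by giving each $x$ the utility of $\phi(x)$. For a compared pair $\{x,y\}$, the resulting win rate is either $\frac12$ or an observed entry from Step 1. So all the transferred populations have the same dataset. Choosing one alternative from each set $\phi^{-1}(i)$ gives the required cycle. □

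## E Proof of Theorem 4.4

Write $y'$ for the unique alternative that is not compared with $y$. Given a dataset, write $a\Rightarrow b$ if some population producing it is $2/3$-unanimous for $a$ over $b$. We show that $\Rightarrow$ is acyclic. The rule can then output any linear extension of it.

Suppose that $x_0\Rightarrow x_1\Rightarrow\dots\Rightarrow x_{k-1}\Rightarrow x_0$, with the $x_j$ distinct. By Lemma 2.2, for every $y$,
$$p_{yx_j}<p_{yx_{j+1}}\quad\text{whenever both entries are observed.}\tag{3}$$
These inequalities cannot hold all the way around the cycle, so $y'$ lies on the cycle. Since $y$ was arbitrary, every alternative does.

If consecutive alternatives on the cycle are compared, the first beats the second at a rate above $2/3$. Combining this with (3), we obtain:

- (a) If $z$ lies strictly inside the forward arc from $y$ to $y'$, then $p_{yz}>2/3$.
- (b) If $z$ lies strictly inside the forward arc from $y'$ to $y$, then $p_{zy}>2/3$.

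No $y$ is followed immediately by $y'$. Otherwise, any third alternative $z$ would have $p_{yz}<1/3$ by (b), and $p_{y'z}>2/3$ by (a) applied to $y'$. By Lemma 2.2, this contradicts $y\Rightarrow y'$.

Let $a=x_0$, $b=x_1$, and $c=a'$, and let $d$ be the successor of $c$. By the previous paragraph, $b\ne c$ and $d\ne a$. Applying (b) to $c$, (a) to $c$, and (b) to $a$ gives
$$p_{bc}>\tfrac23,\qquad p_{cd}>\tfrac23,\qquad p_{da}>\tfrac23.$$
Consider the full win matrix of a population witnessing $a\Rightarrow b$. Its unobserved entry $p_{ac}$ exceeds $p_{bc}$. So $p_{ac}+p_{cd}+p_{da}>2$, contradicting Lemma 2.2. □

## F Proof of Theorem 4.5

Indices are taken modulo $k$. For each alternative $y$ outside the cycle, fix an index $j(y)$ such that $y$ is not compared with $x_{j(y)}$. Define an antisymmetric $d$ on the compared pairs by
$$d_{x_i,x_{i+l}}=l-\frac k2,\qquad d_{x_{j(y)+l},\,y}=-l\qquad(1\le l\le k-1),$$
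and by zero on pairs with both members outside the cycle. The first formula is consistent with antisymmetry because $(k-l)-k/2=-(l-k/2)$.

Fix $i$, and put $a=x_i$ and $b=x_{i+1}$. Every $z\notin\{a,b\}$ that is compared with both $a$ and $b$ satisfies $d_{az}-d_{bz}=1$. For any other $z\notin\{a,b\}$, at least one of these two entries is undefined. So $d$ extends to a full antisymmetric matrix $d^{(i)}$ with $d^{(i)}_{az}>d^{(i)}_{bz}$ for all $z\notin\{a,b\}$.

Choose $\pi\in(\theta,1)$. Let $p^{(i)}$ have $p^{(i)}_{ab}=\pi$ and entries $\frac12$ on all other pairs. By Lemma 2.3(i) and (iii), for small $\eta>0$ the matrix $p^{(i)}+\eta d^{(i)}$ belongs to an $F$-population that is $\theta$-unanimous for $x_i$ over $x_{i+1}$.

Use the same $\eta$ for all $i$. Since $x_i$ and $x_{i+1}$ are not compared, all $k$ populations have the same observed entries $\frac12+\eta d$. No ranking puts every $x_i$ above $x_{i+1}$. □

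## G Proof of Theorem 5.2

A benchmark score is Pareto efficient by Lemma 2.2, and it is separable because it is linear in $p$.

For the converse, fix a Pareto efficient and separable rule. We work with margins $q=p-\frac12$. Let $V$ be the vector space of antisymmetric functions on the observed pairs. For $\beta\in\mathbb R^{\mathcal X}$, define $\nabla\beta\in V$ by $(\nabla\beta)_{xy}=\beta_x-\beta_y$. Let $e_a$ be the unit vector of $a$.

For $a\ne b$, let $C_{ab}$ be the set of $x$ for which both $q_{ax}$ and $q_{bx}$ are observed. It is nonempty, because Theorem 4.3 guarantees a benchmark. Put
$$D_{ab}=\{q\in V:q_{ax}>q_{bx}\text{ for all }x\in C_{ab}\}.$$
Let $A_{ab}\subseteq V$ be the set of observed margins of populations for which the rule ranks $a$ above $b$. By separability, $A_{ab}$ is convex.

**Claim G.1.** *If $q\in D_{ab}$, then $tq\in A_{ab}$ for all sufficiently small $t>0$.*

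*Proof.* Let $\mathcal W$ be the convex set of full margin matrices of populations that are unanimous for $a$ over $b$. By Lemma 2.3(i) and (ii), its closure contains every sufficiently small matrix with $q_{ab}\ge0$ and $q_{ax}=q_{bx}$ for all $x\notin\{a,b\}$.

For each $x\notin\{a,b\}$, the closure also contains the matrix $E^x$ whose only nonzero entries are $E^x_{ax}=-E^x_{xa}=\frac12$. To see this, take one agent with $\beta_a=1$, $\beta_x=-1$, and all other utilities 0. Then let its link vary so that $F(1)\to\frac12$ and $F(2)\to1$.

Now let $q$ be a small full matrix with $q_{ax}>q_{bx}$ for all $x\in\mathcal X$. It is a convex combination of the matrices $E^x$, with weights $2(q_{ax}-q_{bx})$, and a small matrix of the first kind. So it lies in the closure of $\mathcal W$, and by Fact A.1 it lies in $\mathcal W$.

Every element of $D_{ab}$ extends to a full matrix satisfying these strict inequalities. The claim now follows from Pareto efficiency. □

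Let $K_{ab}=\{\lambda q:\lambda>0,\ q\in A_{ab}\}$, which is a convex cone. For $q\in V$, define
$$f_{ab}(q)=\sup\{\tau\in\mathbb R:q-\tau\nabla e_a\in K_{ab}\}.$$

**Claim G.2.** *If $tq\in A_{ab}$ for some $t>0$, then $f_{ab}(q)\ge0$. If $f_{ab}(q)>0$, then $tq\in A_{ab}$ for all sufficiently small $t>0$.*

*Proof.* The first statement is immediate. If $f_{ab}(q)>0$, then $q=\lambda q_1+q_2$, where $\lambda>0$, $q_1\in A_{ab}$, and $q_2$ is a positive multiple of $\nabla e_a$. In particular $q_2\in D_{ab}$. For small $t$,
$$tq=t\lambda\,q_1+(1-t\lambda)\cdot\frac{t}{1-t\lambda}\,q_2,$$
which lies in $A_{ab}$ by Claim G.1 and convexity. □

Next we show that
$$\min_{x\in C_{ab}}(q_{ax}-q_{bx})\le f_{ab}(q)\le\max_{x\in C_{ab}}(q_{ax}-q_{bx}).\tag{4}$$
Subtracting $\tau\nabla e_a$ lowers each of these differences by $\tau$, so the lower bound follows from $D_{ab}\subseteq K_{ab}$. If the upper bound failed, some $q'=q-\tau\nabla e_a$ would satisfy both $f_{ab}(q')>0$ and $q'\in D_{ba}$. Small multiples of $q'$ would then lie in both $A_{ab}$ and $A_{ba}$, which is impossible.

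Thus $f_{ab}$ is finite. It is positively homogeneous and superadditive, because $K_{ab}$ is a convex cone. By (4), $f_{ab}(\pm\nabla\beta)=\pm(\beta_a-\beta_b)$. Applying superadditivity in both directions gives
$$f_{ab}(q+\nabla\beta)=f_{ab}(q)+\beta_a-\beta_b.\tag{5}$$

**Claim G.3.** *For distinct $a,b,c$, we have $f_{ac}=f_{ab}+f_{bc}$.*

*Proof.* If $f_{ab}(q)$ and $f_{bc}(q)$ are positive, then at small multiples of $q$ the rule ranks $a$ above $b$ and $b$ above $c$. So it ranks $a$ above $c$, and $f_{ac}(q)\ge0$.

If both are negative, then $f_{ac}(q)\le0$. Otherwise the rule would rank $a$ above $c$ at a small multiple of $q$. It would then rank $a$ above $b$ or $b$ above $c$, contradicting Claim G.2.

Now let $q$ be arbitrary and let $\delta>0$. By (5), adding a suitable $\nabla\beta$ makes $f_{ab}$ and $f_{bc}$ both equal to $\delta$, or both equal to $-\delta$, without changing $f_{ac}-f_{ab}-f_{bc}$. So this quantity lies in $[-2\delta,2\delta]$ for every $\delta>0$. □

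Adding the identities $f_{ca}=f_{cb}+f_{ba}$ and $f_{cb}=f_{ca}+f_{ab}$ gives $f_{ab}=-f_{ba}$. Hence $f_{ab}$ is also subadditive, and therefore linear. By (4), it vanishes when all the differences $q_{ax}-q_{bx}$ with $x\in C_{ab}$ vanish, and it is nonnegative when they are nonnegative. So
$$f_{ab}(q)=\kappa_{ab}\,q_{ab}+\sum_{x\ne a,b}w_x^{ab}\,(q_{ax}-q_{bx}),$$
where the coefficients are nonnegative, and are zero on terms involving an unobserved entry.

It remains to compare coefficients. The identity $f_{ab}=-f_{ba}$ gives $w_x^{ab}=w_x^{ba}$. For distinct $a,b,c,x$, the coefficient of $q_{ax}$ in Claim G.3 gives $w_x^{ac}=w_x^{ab}$. (If $q_{ax}$ is unobserved, both are zero.) Thus $w_x^{ab}$ equals a number $w_x$ that does not depend on the pair. If some $a\ne x$ is not compared with $x$, then $w_x=0$. So $w$ is supported on the benchmarks.

The coefficient of $q_{ab}$ in $f_{ab}=f_{ac}-f_{bc}$ gives $\kappa_{ab}=w_a+w_b$. (If $q_{ab}$ is unobserved, both sides are zero.) Therefore
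$$f_{ab}(q)=\sum_xw_x(q_{ax}-q_{bx})=s_a^w-s_b^w.$$
Evaluating at $\nabla e_a$ shows that $\sum_xw_x=1$. The first part of Claim G.2 completes the proof. □

## H Proof of Corollary 5.3

On a star with center $r$, the MLE ranks by $p_{xr}$, which is a benchmark score. On a product design with a logistic link, normalize the weights $w$ to sum to 1. Then $\omega$ is constant, and (1) becomes $s_a^w=\sum_xw_xF(\hat\beta_a-\hat\beta_x)$. The right side is the same strictly increasing function of $\hat\beta_a$ for every $a$, so the MLE ranks by $s^w$. In both cases, Theorem 5.2 gives the two axioms.

Conversely, suppose that the MLE satisfies both axioms and the design is not a star. By Theorem 3.3, it is a product design, with weights $w$. Let $s^u$ be the benchmark score given by Theorem 5.2. Fix distinct $a$ and $b$, put $Z=\mathcal X\setminus\{a,b\}$, and write $w_Z$ and $u_Z$ for the total weights of $Z$.

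For $t\in\mathbb R$, let $\gamma_a=\gamma_b=t$ and $\gamma_z=0$ for $z\in Z$. For real $\alpha$ and $\alpha'$, let $d$ be antisymmetric with $d_{ab}=\alpha$, $d_{az}=\alpha'$ for $z\in Z$, and zero on all other pairs.

For small $\eta>0$, the matrix $p^\gamma+\eta d$ is the win matrix of a population. Indeed, its restriction to $\{a,b,z\}$ has entries in $(0,1)$ and cyclic sum close to $3/2$. So we can apply Lemma 2.3(i) to these three alternatives and copy the utility of $z$ to all of $Z$.

Divide the equations for $a$ and $b$ in (2) by $w_a$ and $w_b$, and subtract. This shows that $v_a-v_b$ is a positive multiple of
$$(w_a+w_b)\,\omega(0)\,\alpha+w_Z\,\omega(t)\,\alpha'.$$
Meanwhile,
$$\frac{s_a^u-s_b^u}{\eta}=(u_a+u_b)\,\alpha+u_Z\,\alpha'.$$
Whenever the first linear form is positive, Lemma 2.4 shows that the MLE ranks $a$ above $b$ for small $\eta$, so the second form is nonnegative. The second form is not identically zero, so it is a positive multiple of the first. It does not depend on $t$, and hence neither does $\omega(t)$.

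Thus $F'=cF(1-F)$ for some $c>0$. Together with $F(0)=\frac12$, this gives $F(t)=1/(1+e^{-ct})$. □
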